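# How Should the Pilot Rooms Be Formed? Learning Optimal Roommate Allocations with Many Types

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal roommate allocations are usually inferred from a pilot in which students were paired at random. This paper asks how much can be gained by pairing them differently. There are $M\to\infty$ equally frequent types, room outcomes lie in $[0,1]$ with otherwise unrestricted distributions, and all pilot rooms are formed before any outcome is seen. I find, with its exact constant, the number of rooms needed to choose an allocation whose mean outcome is within a fixed $r$ of the maximum. It is of order $M^2\log M$, and it is less than one third of what random assignment needs. The ratio tends to one third as $r\to0$. The best pilot gives the room types unequal sample sizes, drawn by lottery. The same threshold holds for a pilot that must serve every quantile, with losses measured in ranks. The maximum value is cheaper to learn than an allocation attaining it. The value of any bounded roommate problem can be consistently estimated from a vanishing random fraction of its payoff table. Consequently $o(M^2\log M)$ rooms suffice, although order $M^2$ rooms are necessary for pilots that respect the type frequencies.

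## 1 Introduction

A planner who wants to exploit peer effects must first learn which combinations of people do well together. Bhattacharya (2006) shows how to turn the outcomes of a randomly paired pilot cohort into an estimated optimal allocation and an estimate of its value. He also identifies the main obstacle to using rich covariates: the number of room types is quadratic in the number of student types, so the cells soon become small or empty.

That discussion takes the pilot as given. But a college that can pair next year's students as it likes can also pair this year's. When types are equally frequent and nothing is known about the outcomes, random assignment treats all mixed room types alike, and it seems hard to improve upon. This paper shows that it can be improved substantially and finds the best replacement.

### 1.1 Pilot Design Problems

There are $M$ equally frequent types. A *cell* $e=\{i,j\}$ is an unordered pair of types, with $i=j$ allowed. A room in cell $e$ produces an outcome in $[0,1]$ with distribution $F_e$ and mean $g_e=g_{ij}$, independently across rooms. The collection $F=(F_e)$ is unrestricted. An allocation is a vector of room shares in

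$$\mathcal P=\Big\{p\ge0:\ 2p_{ii}+\sum_{j\ne i}p_{ij}=2/M\ \text{ for all } i\Big\}.$$

**Parameters of interest:** The maximum value is $v=\max_{p\in\mathcal P}g'p$. The *regret* of an allocation $\hat p$ is $v-g'\hat p$.

**Pilots:** A *pilot of size $n$* is a possibly random vector of cell sizes $(n_e)$ with $\sum_en_e\le n$, chosen without knowledge of $F$ or of any outcome. It is *representative* if it uses at most $2n/M$ students of each type. A representative pilot can be run on a cohort of $2n$ students with the population's type frequencies. Under *random assignment*, $2n$ students with independent uniform types are paired at random. I say that a pilot has *intensity* $\lambda$ if

$$n=\lfloor\tfrac12\lambda M^2\log M\rfloor,$$

which allows about $\lambda\log M$ rooms per cell. A *rule* maps the pilot data to an allocation. All limits are taken as $M\to\infty$ unless stated otherwise.

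### 1.2 Examples

**Example 1 (one good partner):** This example gives the intuition for the factor three. Suppose each type has one partner with whom the mean outcome is higher by a small amount $\Delta$. To stand out among $M$ competitors, that cell needs about $\log M/(2\Delta^2)$ rooms. With equal cell sizes, the planner finds almost all the good cells or almost none. To guarantee regret $r$, she must therefore give every cell $\log M/(2r^2)$ rooms.

This achieves more than she needs, since she can afford to miss a share $r/\Delta$ of the good cells. She misses just that share, for every $\Delta\ge r$ at once, if cell $e$ receives $U_e^2\log M/(2r^2)$ rooms with $U_e$ uniform on $(0,1)$. And $EU_e^2=1/3$. The difficulty is to deliver this guarantee for every $F$, when there is no common background level and types compete for partners.

**Example 2 (part of the table):** Suppose $g_e\in\{0,1\}$ is observed exactly in a random fraction $q$ of the cells. If each type has one good partner, then $v=1$, but the observed cells support a value of only about $q$. If instead a share $q$ of the types all suit one another and no other cell is good, both values are about $q$. So no rescaling of the observed optimum estimates $v$. Section 4.2 shows that $v$ can nevertheless be estimated.

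### 1.3 Discussions

Three points qualify the results. First, they are worst-case statements. Smoothness or low rank of $g$ would change the problem. Second, they are limits for many equally frequent types, and I make no claim about the savings with a handful of categories. Third, the allocation rule solves only a bounded number of quadratic and linear programs, but the value estimator involves an exponential search and comes with no useful rate. Its role is to show what information the data contain.

### 1.4 Plan of the paper

Section 2 discusses earlier work. Section 3 collects preliminaries. Section 4 treats the mean, first the allocation and then the value. Section 5 treats quantiles and section 6 concludes. The longer proofs are in the appendix.

## 2 Related Literature and Contributions

The first contribution is the exact sample size of the best pilot. Bhattacharya (2006), Graham, Imbens and Ridder (2014) and Li et al. (2019) study reallocation using data from a given assignment mechanism. Hazard and Kitagawa (2025) and Chen and You (2026) bound the regret of estimated matching policies, and Tang, Chen and Xu (2026) obtain near-minimax estimation rates under low rank. Sizing an experiment by its worst-case regret follows Manski and Tetenov (2016). For equal cell sizes, the threshold in example 1 is of the kind known from planted matching (Ding et al. 2023; Dai, Cullina and Kiyavash 2023), and proposition 2 is included only as a benchmark. To my knowledge, the optimization over all pilots and a rule attaining the optimum for every $F$ are new.

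The second contribution is the estimation of $v$ from a vanishing fraction of the table. Bhattacharya, Kiss and Saranurak (2023) and, with weights, Beretta and Rubinstein (2024) estimate such values to within $\varepsilon$ by reading $M^{2-\delta(\varepsilon)}$ entries. Azarmehr et al. (2025) show that $\delta(\varepsilon)$ must vanish with $\varepsilon$. Those algorithms choose entries in the light of earlier ones, which a single pilot cannot do. For samples fixed in advance, Kapralov et al. (2020) show that even a constant-factor approximation requires all but a subpolynomial factor of the edges. Shah (2026) gives lower bounds and polynomial-factor approximations in a related query model. I know of no earlier result giving arbitrarily small additive error from $o(M^2)$ entries chosen in advance.

Several tools are borrowed. Lemma 2 is constraint sampling in the manner of Clarkson (1995), and lemma 4 adapts the container argument of Kleitman and Winston (1982). The value estimator takes Frank and Wolfe (1956) steps. Like the algorithm of Bhattacharya, Kiss and Saranurak, it reduces a dense problem to a few sparse ones. These are handled by local computation, following Parnas and Ron (2007), together with polynomial extrapolation as in the estimation of unseen species (Orlitsky, Suresh and Wu 2016). Proposition 4 uses moment matching as in Wu and Yang (2019).

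## 3 Mean-maximization: Set-up

### 3.1 LP formulation

For vectors indexed by types, write $\bar u=M^{-1}\sum_iu_i$, $\langle u,w\rangle=M^{-1}\sum_iu_iw_i$ and $\|u\|^2=\langle u,u\rangle$. For a cell $e=\{i,j\}$ write $u_e=u_i+u_j$. Every $p\in\mathcal P$ satisfies $\sum_ep_e=1$, $p_e\le2/M$ and $\sum_ep_eu_e=2\bar u$.

Say that the price vector $u$ *violates* $e$ if $g_e>u_e$, and that $u$ is *feasible* if it violates no cell. Because $g\ge0$, the equalities defining $\mathcal P$ can be relaxed to inequalities without changing $v$. LP duality, followed by truncation of prices at 1, gives

$$v=\min\{2\bar u:\ u\in[0,1]^M\text{ feasible}\}.\tag{1}$$

Throughout, $\eta>0$ is a small constant with $1/\eta$ an integer. A *grid vector* is an element of $\{0,\eta,\dots,1\}^M$. A *$q$-sample* contains each cell independently with probability $q$.

### 3.2 The cost of detecting a gap

Let $\mathrm{kl}(b,a)=b\log\frac ba+(1-b)\log\frac{1-b}{1-a}$ and

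$$\kappa(\Delta)=\min_{0\le a\le1-\Delta}\mathrm{kl}(a+\Delta,a),\qquad0<\Delta<1.$$

By Hoeffding (1963, theorem 1), the mean $\hat g_e$ of $k$ rooms in cell $e$ satisfies

$$\Pr(\hat g_e\ge g_e+\Delta)\le e^{-k\kappa(\Delta)}.\tag{2}$$

**Lemma 1** *The function $\kappa$ is continuous and increases strictly from $0$ to $\infty$. The ratio $\kappa(\Delta)/\Delta^2$ is nondecreasing and tends to 2 as $\Delta\to0$.*

**Proof.** Joint convexity of kl makes $\kappa$ convex, hence continuous. With $V(x)=x(1-x)$, Taylor's formula gives

$$\mathrm{kl}(a+\Delta,a)=\Delta^2\int_0^1\frac{1-s}{V(a+s\Delta)}\,ds.$$

Contracting $[a,a+\Delta]$ towards $1/2$ raises $V$ pointwise, towards its maximum $1/4$. This proves the claims about the ratio. Finally, $\kappa(\Delta)\ge\Delta\log\frac1{1-\Delta}-\log2$. ∎

### 3.3 Sampling the constraints

**Lemma 2** *Let $Q$ be a $q$-sample. There is a constant $C=C(q,\eta)$ such that the following holds with probability tending to 1, uniformly in $g$. Every grid vector that violates $k$ cells of $Q$ violates at most $2k/q+CM$ cells in all.*

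**Proof.** If a given vector violates $N\ge CM$ cells, the probability that fewer than $qN/2$ of them lie in $Q$ is at most $e^{-qCM/8}$. For large $C$, a union bound over the $(1+1/\eta)^M$ grid vectors finishes the proof. ∎

## 4 Mean Maximization: Asymptotic Properties

### 4.1 Allocations

For $0<r<1$, define

$$\lambda^*(r)=r\int_r^1\frac{d\Delta}{\Delta^2\kappa(\Delta)}.$$

**Proposition 1** *(best pilot) Fix $r\in(0,1)$.*

*(i) If $\lambda>\lambda^*(r)$, there are representative pilots of intensity $\lambda$ and rules with $\sup_F\Pr(v-g'\hat p>r)\to0$.*

*(ii) If $\lambda<\lambda^*(r)$, then all pilots of intensity $\lambda$, representative or not, and all rules have $\liminf\sup_FE(v-g'\hat p)>r$.*

**Proof.** Appendix ∎

Since regret is bounded, the threshold is the same whether the guarantee is required in probability or in expectation.

**The pilot:** Draw independent uniform variables $U_e$ and set

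$$\Delta_e=r/U_e,\qquad\lambda_e=1/\kappa(\Delta_e)\ \text{ if }\Delta_e<1,\qquad\lambda_e=0\ \text{ otherwise}.\tag{3}$$

Then $E\lambda_e=\lambda^*(r)$. The pilot has three independent parts.

- *Screening.* Cell $e$ gets $\lceil((1+\eta)\lambda_e+\eta)\log M\rceil$ rooms, with mean outcome $\hat g_e$. Put $\ell_e=\hat g_e-\Delta_e$.
- *Survey.* Each cell of an $\eta^3$-sample $Q$ gets $\lceil2\eta^{-2}\log M\rceil$ further rooms, with mean $\tilde g_e$.
- *Reserve.* Each cell outside $Q$ gets $\lceil\eta\log M\rceil$ further rooms, with mean also written $\tilde g_e$.

**The rule:** Start from $K_0=Q$. Given $K_s$, let

$$u^s=\arg\min\{2\bar u+\eta\|u\|^2:\ u\in[0,1]^M,\ u_e\ge\tilde g_e\text{ for }e\in K_s\},$$

$$K_{s+1}=K_s\cup\{e:\ \ell_e>u^s_e+3\eta\}.$$

Stop at the first $T$ with $\|u^{T+1}-u^T\|\le\eta$. Put $K=K_{T+1}$ and choose $\hat p\in\mathcal P$ to maximize $\sum_{e\in K}\tilde g_ep_e$.

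Thus the pessimistic estimate $\ell_e$ decides only whether a cell is admitted. Once admitted, the cell is valued without a penalty. The prices replace the background level of example 1. A cell that is never admitted has no influence on them, so its own lottery draw can be treated as independent of the price it must beat. The proof applies this construction with a slightly smaller $r$ and a small $\eta$.

The converse rests on the following instances. Given $\Delta$, let $a$ attain the minimum defining $\kappa(\Delta)$. Given $\delta\in(0,1)$, let $S$ be a uniformly random set of $\lfloor(1-\delta)M/2\rfloor$ disjoint pairs of distinct types. In the *planted instance*, outcomes are Bernoulli with mean $a+\Delta$ on $S$ and mean $a$ elsewhere. Let $f_M(x)$ be the expected fraction of the cells with $i\ne j$ that have $n_e>x\log M$.

**Lemma 3** *If $0<x<1/\kappa(\Delta)$, then under any pilot and rule the expected regret in the planted instance, averaged over $S$, is at least $(1-\delta)\Delta(1-f_M(x))-o(1)$.*

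**Proof.** Appendix ∎

**Proposition 2** *(random assignment) Under random assignment, the conclusions about regret in proposition 1 hold with $1/\kappa(r)$ in place of $\lambda^*(r)$.*

**Proof.** Here $f_M(x)\to0$ for $x>\lambda$. If $\lambda<1/\kappa(r)$, apply lemma 3 with $\Delta>r$, $\lambda<x<1/\kappa(\Delta)$ and $\delta$ small.

If $\lambda>1/\kappa(r)$, choose $x<\lambda$ and $r'<r$ with $x\kappa(r')>1$. Let $\check g_e$ be the cell's sample mean if $n_e\ge(x/\lambda)En_e$, and 0 otherwise. Let $\hat p$ maximize $\check g'p$. By (2), only $o_p(M)$ cells have $\check g_e>g_e+r'$, and any allocation gives them weight $o_p(1)$. Also $\max_eE|\check g_e-g_e|\to0$. So for an optimal $p^*$, uniformly in $F$,

$$g'\hat p\ge\check g'p^*-r'-o_p(1)=v-r'-o_p(1).\qquad∎$$

**Corollary 1** *The ratio of the best pilot's threshold to that of random assignment is at most $(1-r^3)/3$, and it tends to $1/3$ as $r\to0$.*

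**Proof.** The ratio equals $\int_1^{1/r}\kappa(r)/(y^2\kappa(ry))\,dy$. By lemma 1 the integrand is at most $y^{-4}$ and tends to $y^{-4}$. ∎

For small $r$, the best pilot therefore needs about $M^2\log M/(12r^2)$ rooms, against $M^2\log M/(4r^2)$ for random assignment.

### 4.2 Maximum value

The maximum value tells the planner how much is at stake. I first consider a version of the problem without outcome noise.

**Proposition 3** *Fix $q\in(0,1)$, and suppose that $g_e$ is observed exactly on a $q$-sample and not at all elsewhere. There are estimators with $\sup_gE|\hat v-v|\to0$, where the supremum is over all tables with entries in $[0,1]$. Hence the same is true for some sequence $q_M\to0$.*

**Proof.** Appendix ∎

The idea is to search for prices. If a price vector violates only $O(M)$ cells, the cost of making it feasible is a sum of local terms in a sparse graph. These terms can be extrapolated from a sample. The extrapolation is too noisy to reveal how any one price should change. But it is accurate enough to choose the best direction from a list of $e^{cM}$ candidates when $c$ is small, and such a list can be built from the sample.

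**Corollary 2** *There are representative pilots of size $o(M^2\log M)$ and estimators with $\sup_FE|\hat v-v|\to0$.*

**Proof.** Give $\lceil2\eta^{-2}\log M\rceil$ rooms to each cell of an $\eta^3$-sample. By Hoeffding's inequality this fits within a representative pilot of intensity $3\eta$, except on an event of probability $o(1)$, on which the pilot is cancelled. Imagine that sample means $\tilde g_e$ of this size had been generated for all cells. With probability tending to 1 they are all within $\eta$ of $g_e$, so the value of the table $\tilde g$ is within $\eta$ of $v$. Apply proposition 3 conditionally on $\tilde g$, and let $\eta$ tend to zero slowly. ∎

By proposition 1(ii), every rule based on these pilots has worst-case expected regret tending to 1. The planner thus learns what could be achieved without, in general, learning how to achieve it. The saving is at most logarithmic, however.

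**Proposition 4** *For all representative pilots of size $n\le M^2/5000$ and all estimators, $\liminf\sup_FE|\hat v-v|\ge1/20$.*

**Proof.** Appendix ∎

## 5 Quantiles

Now let room outcomes be arbitrary real random variables. Put $F_p=\sum_ep_eF_e$ and $\mu_p(\tau)=\inf\{t:F_p(t)\ge\tau\}$. Let $v(\tau)=\max_{p\in\mathcal P}\mu_p(\tau)$. The maximum is attained at an extreme point, as in Bhattacharya (2006, proposition 5).

Say that a sequence of pilots *serves every quantile within $r$* if for each $\tau\in(0,1-r)$ there are rules with

$$\sup_F\Pr\big(\mu_{\hat p}(\tau+r)<v(\tau)\big)\to0.$$

**Proposition 5** *If $\lambda>\lambda^*(r)$, some representative pilots of intensity $\lambda$ serve every quantile within $r$. If $\lambda<\lambda^*(r)$, no pilots do. Random assignment does not if $\lambda<1/\kappa(r)$.*

**Proof.** Choose $r'<r$ with $\lambda^*(r')<\lambda$, and put $\zeta=(r-r')/3$. Use the pilot of proposition 1 for $r'$, at an intensity slightly below $\lambda$, and add one room to each cell. Applying the mean rule to the indicators $1(Y\ge t)$, for all $t$, produces at most $n+1$ candidate allocations. At $t=v(\tau)$ the indicator problem has value at least $1-\tau$. So with probability tending to 1, some candidate has $F_p(y)\le\tau+r'$ for all $y<v(\tau)$.

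Let $\hat F_p(y)=\sum_ep_e1(Y_e\le y)$, where $Y_e$ is the outcome of the added room. Since $\sum_ep_e^2\le2/M$, Hoeffding's inequality and bracketing give $\sup_y|\hat F_p-F_p|\le\zeta$ for all candidates, except with probability $O(ne^{-cM})$ for some $c>0$. Select the candidate for which $\hat F_p$ has the largest $(\tau+r'+2\zeta)$-quantile. That quantile is at least $v(\tau)$. Hence $F_{\hat p}(y)<\tau+r$ for all $y<v(\tau)$, as required.

For the converses, take the planted instance with $\Delta>r$ and $\delta$ small. Its maximal mean tends to $b=a+(1-\delta)\Delta$. For $\tau=1-b+\delta$ we eventually have $v(\tau)=1$, and $\mu_{\hat p}(\tau+r)\ge1$ forces $g'\hat p>b-\delta-r$. The expected regret for the mean is then at most $r+\delta+o(1)$. As $\delta$ is arbitrary, lemma 3 gives the same contradictions as in propositions 1(ii) and 2. ∎

## 6 Conclusion

With many equally frequent types, random assignment is an inefficient pilot for worst-case regret, even though the problem treats all types symmetrically. A lottery over cell sizes gives the same guarantee with less than a third of the rooms, and no pilot formed in advance has a lower threshold. If only the maximum mean is wanted, a vanishing fraction of those rooms suffices. The exact order needed for the value, between $M^2$ and $o(M^2\log M)$, remains open. So does the best pilot under unequal type frequencies.

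## 7 Appendix

### 7.1 Proofs for allocations

All error terms below are uniform in $F$.

**Proposition 1(i):**

**Proof.** The expected size of a cell is at most $((1+\eta)\lambda^*(r)+4\eta+o(1))\log M$. Cell sizes are independent and $O(\log M)$. By Hoeffding's inequality, the pilot fits within a representative pilot of intensity $(1+\eta)\lambda^*(r)+5\eta$ with probability tending to 1. Cancel it otherwise. Since $\lambda^*$ is continuous, it suffices to show that the uncancelled pilot gives regret at most $r+10\eta$ with probability tending to 1.

*Step 1: few cells are admitted.* The objective defining $u^s$ lies in $[0,3]$. The vector $u^{s+1}$ satisfies the constraints of step $s$, so by strong convexity the objective rises by at least $\eta\|u^{s+1}-u^s\|^2$. Hence $T\le3/\eta^3$.

With probability tending to 1, three events hold. The first is the conclusion of lemma 2. The second is that $|\tilde g_e-g_e|\le\eta$ on all of $Q$. The third is that at most $M$ cells have $\ell_e>g_e$, since (2) gives $\Pr(\ell_e>g_e)\le M^{-1-\eta}$.

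On these events, round $u^s+\eta/2$ up to the grid and cap it at 1, obtaining $w$. Then $w$ violates no cell of $Q$, and $w_e\le u^s_e+3\eta$. A cell admitted at step $s$ either has $\ell_e>g_e$ or is one of at most $CM$ cells violated by $w$. Thus $|K\setminus Q|\le C'M$ for a constant $C'$.

*Step 2: admitted cells are well estimated.* The rule looks at a reserve mean only after admitting its cell. Given everything used before, that mean errs by more than $\eta$ with probability at most $2M^{-2\eta^3}$. So only $o_p(M)$ of the first $C'M$ admitted cells have such errors, and any allocation gives them weight $o_p(1)$.

By (1), applied to the table $\tilde g_e1(e\in K)$, we have $\sum_{e\in K}\tilde g_e\hat p_e\ge2\bar u^{T+1}-\eta$. Therefore

$$g'\hat p\ge2\bar u^{T+1}-2\eta-o_p(1).$$

Fix an optimal $p^*$ and define $X_e=(g_e-u_e^T-4\eta)^+1(e\notin K)$. Well estimated cells of $K$ have $g_e\le u_e^{T+1}+\eta$. Cells outside $K$ have $g_e\le u^T_e+4\eta+X_e$. The stopping condition gives $\sum_ep_e^*|u_e^T-u_e^{T+1}|\le2\eta$. Combining these,

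$$v-g'\hat p\le\sum_ep_e^*X_e+8\eta+o_p(1).\tag{4}$$

*Step 3: the loss from omitted cells.* Fix a set $A$ of cells. Run the rule again, now refusing to admit cells of $A$ through screening, and let $u^A$ be the counterpart of $u^T$. This vector is independent of $(U_e,\hat g_e)_{e\in A}$. If $A\cap K=\emptyset$, the two runs coincide and $\ell_e\le u_e^A+3\eta$ on $A$. With $z_e=(g_e-u_e^A-4\eta)^+$, it follows that

$$\prod_{e\in A}X_e\le\prod_{e\in A}z_e\,1(\ell_e\le g_e-z_e-\eta).$$

For any fixed $z\in[0,1]$, (3) gives

$$z\Pr(\ell_e\le g_e-z-\eta)\le z\Pr(\Delta_e\ge z)+\Pr(\hat g_e<g_e-\eta)\le r+M^{-2\eta^3}.$$

Conditioning on $u^A$ yields $E\prod_{e\in A}X_e\le(r+o(1))^{|A|}$.

Now $k$ independent draws from $p^*$ contain a repetition with probability at most $k^2/M$. Hence $E(\sum_ep_e^*X_e)^k\le r^k+o(1)$ for each fixed $k$. By Markov's inequality,

$$\limsup\Pr\Big(\sum_ep_e^*X_e>r+\eta\Big)\le\Big(\frac r{r+\eta}\Big)^k.$$

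Let $k\to\infty$ and use (4). ∎

**Lemma 3:**

**Proof.** Put $k=|S|$, and call $e$ *small* if $n_e\le x\log M$. Since $v=a+2k\Delta/M$, the regret is

$$\Delta\sum_{e\in S}(2/M-\hat p_e)\ \ge\ \Delta\sum_{e\in S,\ e\text{ small}}(2/M-\hat p_e).$$

The expected number of small cells in $S$ is $k(1-f_M(x))$. It remains to show that their expected total weight under $\hat p$ vanishes.

Condition on the cell sizes and choose $\theta\in(x\kappa(\Delta),1)$. For a small $e\in S$, consider the log likelihood ratio of $S$ against $S\setminus e$. Under $S$ it is a sum of at most $x\log M$ independent terms with mean $\kappa(\Delta)$ and bounded variance. By Chebyshev's inequality it exceeds $\theta\log M$ with probability $O(1/\log M)$. Therefore

$$E_S\hat p_e\le M^\theta E_{S\setminus e}\hat p_e+O\big(1/(M\log M)\big).$$

Let $N_k$ be the number of sets of $k$ disjoint pairs. Grouping terms by $S\setminus e$ and using $\sum_e\hat p_e=1$,

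$$\frac1{N_k}\sum_S\sum_{e\in S}E_{S\setminus e}\hat p_e\le\frac{N_{k-1}}{N_k}=\frac k{\binom{M-2k+2}2}\le\frac1{\delta^2M}.$$

The expected weight is thus at most $M^{\theta-1}/\delta^2+O(1/\log M)$. ∎

**Proposition 1(ii):**

**Proof.** Suppose that the worst-case expected regret is at most $r+o(1)$ along a subsequence. By lemma 3, with $\delta\to0$, along that subsequence $\liminf f_M(x)\ge1-r/\Delta$ whenever $x<1/\kappa(\Delta)$. Taking the supremum over such $\Delta$ gives $\liminf f_M(x)\ge\Pr(\lambda_e>x)$, with $\lambda_e$ as in (3). The size constraint gives $\int_0^\infty f_M(x)\,dx\le\lambda M/(M-1)$. By Fatou's lemma, $\lambda\ge E\lambda_e=\lambda^*(r)$. ∎

### 7.2 Proofs for the maximum value

The first lemma builds the list of candidate directions.

**Lemma 4** *Given a set $Q$ of cells, the values of $g$ on $Q$, and an integer $D\ge1$, one can construct a family $\mathcal W$ of grid vectors such that:*

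*(a) each member violates at most $DM$ cells of $Q$;*

*(b) every feasible grid vector $u$ satisfies $u\ge z$ for some $z\in\mathcal W$;*

*(c) $\log|\mathcal W|\le M\log(eD)/(\eta D)$.*

**Proof.** Take any grid vector $u$ that violates no cell of $Q$, and start from $z=0$. While some type belongs to more than $D$ cells of $Q$ violated by $z$, take the first such type $i$ and ask whether $z_i=u_i$. If not, raise $z_i$ by $\eta$. If so, raise $z_j$ by $\eta$ for each of those cells $\{i,j\}$. In the latter case $u_j\ge g_{ij}-u_i>z_j$, so $z\le u$ is always preserved.

There are at most $N=M/\eta$ raises. Hence there are at most $N$ questions, and at most $N/D$ are answered yes. The positions of those answers determine the final $z$. Let $\mathcal W$ be the set of final vectors as $u$ varies. Its size is at most $\sum_{k\le N/D}\binom Nk\le(eD)^{N/D}$. ∎

Next define a smoothed cost of making prices feasible. Let $h(x)=0$ for $x\le0$, $h(x)=x^2/(2\eta)$ on $[0,\eta]$, and $h(x)=x-\eta/2$ for $x\ge\eta$. For $w\in[0,1]^M$ put

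$$\Phi(w)=\bar w+\min_{u\text{ feasible}}\frac1M\sum_ih(u_i-w_i).$$

There is a minimizer $u^\circ$ with $w\le u^\circ\le1$. Put $\gamma_i^\circ=1-h'(u_i^\circ-w_i)\in[0,1]$. Optimality of $u^\circ$ means that

$$\langle1-\gamma^\circ,u-u^\circ\rangle\ge0\quad\text{for all feasible }u.\tag{5}$$

For $w'\in[0,1]^M$ and feasible $u$ we have

$$\Phi(w)\ge\frac{v-\eta}2,\qquad\langle\gamma^\circ,u-w\rangle\le\bar u-\Phi(w),\qquad\Phi(w')\le\Phi(w)+\langle\gamma^\circ,w'-w\rangle+\frac{\|w'-w\|^2}{2\eta}.\tag{6}$$

The first inequality follows from $h(x)\ge x-\eta/2$ and (1). The second follows from (5) and $h(x)\le xh'(x)$. The third follows by using $u^\circ$ in the problem for $w'$, since $h'$ is $1/\eta$-Lipschitz.

A *round* of data consists of a $q$-sample of the cells containing $i$, drawn independently for each type $i$, together with the values of $g$ on those cells.

**Lemma 5** *Fix $q\in(0,1)$, $\eta$ and $B\ge1$. There are a constant $C_B$, independent of $M$, and estimators $\hat\Phi,\hat\gamma$, computed from $w$ and one round, with the following property. If $w\in[0,1]^M$ violates at most $BM$ cells, then for every fixed finite nonempty $\mathcal W\subset[0,1]^M$,*

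$$E|\hat\Phi-\Phi(w)|\le\eta+\frac{C_B}{\sqrt M},\qquad E\max_{z\in\mathcal W}|\langle\hat\gamma-\gamma^\circ,z\rangle|\le\eta+C_B\sqrt{\frac{\log(2|\mathcal W|)}M}.$$

**Proof.** Put $\iota=\eta^3/8$ and $d=\lceil4B/\iota\rceil$. Let $N_i$ list the violated cells containing $i$, with their values. Call $i$ *heavy* if $|N_i|>d$. At most $\iota M/2$ types are heavy. The *report* of $i$ is the symbol $*$ if $i$ is heavy, and the list $N_i$ otherwise.

*Step 1: a local approximate minimizer.* Set $u_i=1$ for heavy types. Let $\Gamma$ be the set of violated cells with no heavy member. Over the remaining coordinates, restricted to $w_i\le u_i\le1$, consider

$$\sum_{i\text{ not heavy}}h(u_i-w_i)+2\sum_{e\in\Gamma}(g_e-u_e)^+.$$

Its minimum is at most $M(\Phi(w)-\bar w)$, and its subgradients have coordinates bounded by $G=1+4d$. Starting at $w$, run $k$ projected subgradient steps of size $1/(G\sqrt k)$. The average iterate is within $MG/\sqrt k$ of the minimum. Take $k=\lceil(2G/\iota)^2\rceil$.

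Now add each remaining deficit $(g_e-u_e)^+$, $e\in\Gamma$, to the prices of the members of $e$, capping prices at 1. As $h$ is 1-Lipschitz, this costs no more than the penalty term. The resulting $u$ is feasible and is within $\iota$ of the minimum defining $\Phi(w)$.

Put $\phi_i=w_i+h(u_i-w_i)$ and $\gamma_i=1-h'(u_i-w_i)$. Both lie in $[0,1]$, and $|\bar\phi-\Phi(w)|\le\iota$. The inequality

$$h(y)\ge h(x)+h'(x)(y-x)+\tfrac\eta2(h'(y)-h'(x))^2,$$

together with (5), gives $\|\gamma-\gamma^\circ\|\le\sqrt{2\iota/\eta}=\eta/2$.

To compute $\gamma_i$, it suffices to read the report of $i$, then the reports of the types named in it, and so on to depth $k+2$. Thus $\gamma_i$ is the output of a decision tree that reads at most $t$ reports, none twice, where $t$ depends only on $d$ and $k$. Define the output to be 0 if the reports read are inconsistent. The same holds for $\phi_i$.

*Step 2: estimating a report by a signed measure.* For every $\xi>0$ there is a polynomial $\rho$ with

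$$\rho(0)=1,\qquad|\rho(x)|(1-q)^x(x+d)^d\le\xi\quad(x=1,2,\dots).\tag{7}$$

To see this, fix $y_0\in(1-q,1)$, so that $(1-q)^x(x+d)^d=O(y_0^x)$. If a summable sequence $(c_x)$ annihilates every sequence of the form $(\rho(x)y_0^x)_{x\ge0}$, then all derivatives of $\sum_xc_xy^x$ vanish at $y_0$, and so $c=0$. By the Hahn–Banach theorem these sequences are uniformly dense among sequences tending to zero. Approximating $(1,0,0,\dots)$ and rescaling gives (7).

Expanding $\rho$ in the polynomials $\binom xs$ gives a finitely supported function $\psi$ with

$$E\psi(\mathrm{Bin}(x,q))=(1-q)^x\rho(x).$$

Let $R_i\subset N_i$ be the violated cells observed in the sample of type $i$. Define a signed measure $\nu_i$ on reports as follows. Each $L\subset R_i$ with $|L|\le d$ receives mass $q^{-|L|}\psi(|R_i|-|L|)$, and $*$ receives the mass that makes the total 1. These measures are independent. There are constants $d_0$ and $Z\ge1$ such that $\nu_i$ is the point mass at $*$ when $|R_i|>d_0$, and its variation norm is always at most $Z$.

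For $L\subset N_i$ with $|L|\le d$, the expected mass is $(1-q)^x\rho(x)$, where $x=|N_i|-|L|$. This equals 1 if $L=N_i$. For each size with $x\ge1$ there are at most $(x+d)^d$ lists. By (7), $E\nu_i$ is therefore within $2(d+1)\xi$, in variation norm, of the point mass at the true report.

Define $\hat\gamma_i$ by integrating the decision tree against $\bigotimes_j\nu_j$. Reports that are not read integrate to 1, so $|\hat\gamma_i|\le Z^t$. Independence and induction on the depth of the tree give

$$|E\hat\gamma_i-\gamma_i|\le(1+2(d+1)\xi)^t-1.$$

Since $t$ does not depend on $\xi$, we may choose $\xi$ to make this at most $\eta/4$.

*Step 3: concentration.* For the analysis only, replace $\nu_j$ by the point mass at $*$ whenever $|N_j|>d'$, and call the resulting vector $\hat\gamma'$. The expected variation norm of each change is at most $\xi'=(Z+1)\Pr(\mathrm{Bin}(d',q)\le d_0)$. The measure at the root of a tree is independent of those in its subtrees, so induction gives $E|\hat\gamma_i-\hat\gamma_i'|\le tZ^{t-1}\xi'$. Choose $d'$ to make this at most $\eta/8$.

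The sample of type $j$ can affect $\hat\gamma_i'$ only if $i$ and $j$ are joined by a path of at most $t$ violated cells whose members all have lists of size at most $d'$. It thus affects at most $(d'+1)^t$ coordinates, each by at most $2Z^t$. By the bounded differences inequality, $\langle\hat\gamma'-E\hat\gamma',z\rangle$ is sub-Gaussian with variance proxy $O(1/M)$, uniformly in $z\in[0,1]^M$. Its expected maximal absolute value over $\mathcal W$ is $O(\sqrt{\log(2|\mathcal W|)/M})$. The remaining errors total at most $\eta/2+\eta/4+2(\eta/8)=\eta$.

The same construction applied to $\phi$, with the single vector $z=(1,\dots,1)$, gives $\hat\Phi$. ∎

**Proposition 3:**

**Proof.** Fix $\eta$ and choose $T$ with $(1-\eta^2)^T\le\eta$. By auxiliary randomization, a $q$-sample yields $2T+3$ independent samples of rate $q/(2T+3)$. Two of these make one round, with one sample serving each member of a cell. Renaming the rate as $q$, we have a $q$-sample $Q$ and $T+1$ independent rounds. Condition on a $Q$ for which the conclusion of lemma 2 holds.

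Start from $w^0=(1,\dots,1)$ and $B_0=1$. Suppose that $w^s$ violates at most $B_sM$ cells. Choose a constant $D_s$ so large that the family $\mathcal W_s$ of lemma 4 satisfies $C_{B_s}\sqrt{\log(2|\mathcal W_s|)/M}\le\eta$ for all large $M$. Compute $\hat\gamma$ at $w^s$ from a fresh round, and set

$$z^s\in\arg\min_{z\in\mathcal W_s}\langle\hat\gamma,z\rangle,\qquad w^{s+1}=(1-\eta^2)w^s+\eta^2z^s.$$

A cell violated by $w^{s+1}$ is violated by $w^s$ or by $z^s$. By lemmas 2 and 4(a), we may take $B_{s+1}=B_s+2D_s/q+C$. None of these constants depends on $M$ or $g$.

Let $u^*$ be a minimizer in (1), rounded up to the grid, so that $\bar u^*\le v/2+\eta$. Some member of $\mathcal W_s$ lies below $u^*$, and $\gamma^\circ\ge0$. So lemma 5 gives, conditionally on earlier rounds,

$$E\langle\gamma^\circ,z^s\rangle\le\langle\gamma^\circ,u^*\rangle+4\eta.$$

With $a_s=E\Phi(w^s)-\bar u^*$, the last two inequalities in (6) yield

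$$a_{s+1}\le(1-\eta^2)a_s+4\eta^3+\eta^3/2.$$

Since $a_0\le1$, we obtain $a_T\le5.5\eta$. Together with the first inequality in (6), this gives $E|\Phi(w^T)-v/2|\le7.5\eta$.

Compute $\hat\Phi$ at $w^T$ from the last round, and let $\hat v$ be $2\hat\Phi$ truncated to $[0,1]$. Then $\sup_gE|\hat v-v|\le17\eta+o(1)$, where the $o(1)$ also covers the exceptional $Q$. Letting $\eta$ tend to zero sufficiently slowly proves the first claim. A further diagonal argument gives the sequence $q_M$. ∎

**Proposition 4:**

**Proof.** Put $m=\lfloor M/2\rfloor$, $k=\lceil\log M\rceil$ and $B=1+25k^2$. Let $x_0,\dots,x_k$ be the extremal points of the Chebyshev polynomial $T_k$ rescaled to $[1,B]$. Let $c_s$ be the Lagrange weights, so that $P(0)=\sum_sc_sP(x_s)$ for polynomials of degree at most $k$. The weights sum to 1 and alternate in sign, so

$$\sum_s|c_s|=T_k\Big(\frac{B+1}{B-1}\Big)\le\cosh\frac{2k}{\sqrt{B-1}}<1.1.$$

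Let $G_1$ be the normalized positive part of $\sum_sc_s\delta_{x_s}$. Let $G_0$ be the normalized sum of its negative part and $\delta_0$. These distributions have the same first $k$ moments. Moreover $G_1$ is supported on $[1,B]$, and $G_0(\{0\})\ge0.95$.

Take disjoint sets $I,J$ of $m$ types. For each $i\in I$, draw an independent $X_i$ from $G_0$ under the first prior and from $G_1$ under the second. Make each cell $\{i,j\}$, $j\in J$, *good* independently with probability $X_i/m$. Outcomes are Bernoulli with mean $3/4$ in good cells and $1/4$ elsewhere. Then $v=1/4+N/M$, where $N$ is the largest number of disjoint good cells.

Under the first prior, $N\le0.06m$ with probability tending to 1. Under the second, match the types of $I$ greedily. While half of $J$ is free, each succeeds with probability at least $1-e^{-1/2}>0.39$. So $N\ge0.3m$ with probability tending to 1. The two values thus differ by more than $0.1$, and it suffices to show that the two laws of the data have vanishing total variation distance.

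Condition on the cell sizes. Let $P_e$ and $P_e'$ be the laws of the data in an ordinary and a good cell. Given $X_i=x$, the data in the cells $\{i,j\}$, $j\in J$, have law

$$\Lambda_i(x)=\bigotimes_e\big(P_e+\tfrac xm(P_e'-P_e)\big).$$

Regard this as a polynomial in a complex variable $x$, with values in measures. Every factor has variation norm at most $1+2|x|/m$. If $n_e\le\frac12\log M$, then $\chi^2(P_e',P_e)\le(7/3)^{n_e}\le\sqrt M$, and Cauchy–Schwarz improves the bound to $(1+|x|^2\sqrt M/m^2)^{1/2}$. As the pilot is representative, at most $M/(1250\log M)$ cells containing $i$ are larger than this.

On the circle $|x|=10B$, the norm of $\Lambda_i(x)$ is consequently at most $M^{0.8+o(1)}$. By Cauchy's estimates, the terms of degree above $k$ have total norm at most $M^{0.8+o(1)}10^{-k}=o(1/M)$ on $[0,B]$. The terms of degree at most $k$ have the same integral under $G_0$ and $G_1$. The data for different $i\in I$ are independent, and the remaining cells have the same law under both priors. Summing over $i$ shows that the total variation distance tends to zero. ∎
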